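# The Price of Interpolation in Sup-Norm: Sharp Limits and Phase Transitions in Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Mukherjee, Mukherjee and Wang showed that the $\ell_\infty$ error of ridgeless regression follows a double descent curve. Under squared loss, the peak of such a curve is forced on every estimator that interpolates the data. We determine how much of it is forced in $\ell_\infty$, for isotropic Gaussian design, Gaussian noise of variance $\sigma^2$, known model parameters, and $p/n\to\gamma\in[1,\infty)$.

For $\gamma>1$, none of it is forced to first order. Over an $\ell_2$ ball of signals, a linear program gives an interpolator with the same minimax constant $\tau$, on the scale $\sqrt{2\log p/n}$, as the best unrestricted estimator. A first-order cost appears only near the interpolation threshold: if $p-n\sim c\,n\log\log n/\log n$, the minimax constant of interpolators is exactly $\tau+\sigma/\sqrt c$. We also obtain the phase diagram for signals with few large coordinates.

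For Gaussian random effects we find the leading term of the cost for all $p\ge n$. When $\gamma>1$ it is an explicit multiple of $n^{-1/2}$, whereas interpolators that are linear in the response cannot improve on the ridgeless curve.

## 1 Introduction

The linear model

$$y=X\beta+\epsilon,\qquad X\in\mathbb R^{n\times p},\qquad p/n\to\gamma,$$

is the simplest setting in which an exact fit to noisy data can be studied precisely. Its best-known feature is double descent: the squared error of the ridgeless estimator diverges as $\gamma$ approaches one [8].

For squared loss, this is not a defect of one estimator. Muthukumar, Vodrahalli, Subramanian and Sahai [12] observed that every solution of $X\hat\beta=y$ satisfies $\|\hat\beta-\beta\|_2\ge\|X^+\epsilon\|_2$. Under isotropic Gaussian design the right side tends to $\sigma/\sqrt{\gamma-1}$. By Hölder's inequality, the peak is then also unavoidable in $\ell_q$, on its natural scale $p^{1/q}/\sqrt n$, for every $q\in[2,\infty)$.

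Liu, Mukherjee, Mukherjee and Wang [10] recently treated $q=\infty$. They computed the limiting sup-norm errors of the ridge, ridgeless, least squares and method-of-moments estimators, and found a double descent curve on the scale $r_n=\sqrt{2\log p/n}$. Their results concern particular estimators. The bound of [12] forces a sup-norm error only of order $n^{-1/2}$, so it does not say whether that curve can be improved. We ask how small the sup-norm error of an interpolator can be.

The closest earlier work on optimal interpolation uses quadratic loss. Besides the lower bound, [12] introduced two-step interpolators, which first estimate the signal and then fit the residual. Oravkin and Rebeschini [13] found the best interpolator that is linear in $y$. Ghosh and Belkin [7] gave lower bounds for approximate fits, and Zhu and Lu [19] for the tails of the risk.

Our estimators follow the two-step pattern of [12], but they spread the residual evenly over the coordinates, as in a Kashin representation [9, 6, 11]. Such representations give the correct orders of magnitude. Sharp constants require in addition a lower bound showing that the fitting error and the statistical error must meet, with the same sign, in some coordinate. Our contributions, all for isotropic Gaussian design and Gaussian noise, are as follows.

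1. We find the minimax sup-norm constant of interpolators over an $\ell_2$ ball. Interpolation is free to first order exactly when $p-n\gg n\log\log n/\log n$ (Theorem 3.1).
2. We find the constant for signals with $p^{\rho+o(1)}=o(p/\log p)$ large coordinates, each at most $ar_n$ in size. These are the parameters of the weak-signal regime of [10]. A second phase transition can occur inside the critical window (Theorem 3.2).
3. For Gaussian random effects we determine the excess error of the best interpolator, even where it is of second order (Theorem 3.3). For $\gamma>1$, the curve of [10] is optimal among interpolators linear in $y$ (Proposition 3.4).
4. For Gaussian random effects and $\gamma<1$, we find how much of the other half of the curve survives a training-error tolerance $n^{-\alpha}$ (Theorem 3.5).

## 2 Problem Formulation and Preliminaries

**Assumption 1.** The entries of $X$ are i.i.d. $N(0,1)$, and $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X$, with $\sigma>0$ fixed. Moreover, $p/n\to\gamma\in(0,\infty)$.

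We write $x_j$ for the $j$th column of $X$ and put $k=p-n$. The abbreviation "whp" means with probability tending to one. For deterministic signals, such statements are uniform over the signal class.

**Assumption 2.** We have $p\ge n$ and $\dfrac{k\log n}{n\log\log n}\to c\in[0,\infty]$. We put $w=\sigma/\sqrt c$.

Every $\gamma>1$ corresponds to $c=\infty$ and $w=0$.

**Marchenko–Pastur transforms.** Let $m_\gamma$ and $\tilde m_\gamma$ be the limiting Stieltjes transforms of $\hat\Sigma=X^\top X/n$ and $XX^\top/n$. For $\lambda>0$ we have $1/\tilde m_\gamma(-\lambda)=\lambda+\gamma/(1+\tilde m_\gamma(-\lambda))$ [1]. Given $B>0$, put

$$\Omega=\sigma^2I_n+(B/p)XX^\top .$$

It follows that $n^{-1}\operatorname{tr}\Omega^{-1}\to\tau^{-2}$ in probability, where $\tau>0$ is the unique solution of

$$\tau^2=\sigma^2+\frac{\gamma B\tau^2}{B+\gamma\tau^2}.$$

The difference $\tau^2-\sigma^2$ is the minimax squared error found by Dicker [4]. The constant $\tau$ is finite at $\gamma=1$, and it is smaller than the method-of-moments constant $\sqrt{B+\sigma^2}$ of [10].

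**A geometric constant.** Let $Z\sim N(0,1)$, with density $\phi$. For $\kappa\in(0,1)$, define $u_\kappa$ by $\mathbb P(|Z|>u_\kappa)=\kappa$, and set

$$T(\kappa)=\left(\frac{\kappa u_\kappa}{2\phi(u_\kappa)-\kappa u_\kappa}\right)^{1/2},\qquad 
T_n=\begin{cases}T(1-1/\gamma),&\gamma>1,\\[2pt] \sqrt{2\log\{p/(k+1)\}},&\gamma=1.\end{cases}$$

### 2.1 Estimators

An estimator is a measurable, possibly randomized, function of $(X,y)$. It may use $\sigma$ and the parameters of the signal class or prior. It is an *interpolator* if $X\hat\beta=y$ almost surely.

The ridge estimator is $\hat\beta_\lambda=(\hat\Sigma+\lambda I)^{-1}X^\top y/n$, and the ridgeless estimator is $\hat\beta_0=X^+y$. We also use the coordinatewise generalized least squares estimator

$$z_j=\frac{x_j^\top\Omega^{-1}y}{x_j^\top\Omega^{-1}x_j},\qquad j=1,\dots,p,$$

which is familiar from linear mixed models and is a form of debiased ridge regression [2].

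For $p\ge n$, any estimator $b$ can be turned into an interpolator by the linear program

$$\mathcal P(b)\in\arg\min\{\|b'-b\|_\infty: Xb'=y\}.$$

Ties are broken by least Euclidean norm.

### 2.2 Comparison criterion

A family of estimators has *minimax constant* $R$ over $\Theta_n$ if both of the following hold for every $\eta>0$.

- Some sequence in the family satisfies $\sup_{\beta\in\Theta_n}\mathbb P(\|\hat\beta-\beta\|_\infty>(R+\eta)r_n)\to0$.
- Every sequence in the family satisfies $\sup_{\beta\in\Theta_n}\mathbb P(\|\hat\beta-\beta\|_\infty>(R-\eta)r_n)\to1$.

For random $\beta$ we drop the supremum, use the joint law, and call $R$ the *optimal constant*.

## 3 Theoretical Analysis

### 3.1 Deterministic Signals

We first bound only the total signal strength, so that both the strong and the weak signals of [10] are allowed. Every interpolator has $X(\hat\beta-\beta)=\epsilon$. Its error is therefore at least

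$$\omega_n=\min\{\|h\|_\infty:Xh=\epsilon\},$$

which is the error of the best interpolator that knows $\beta$.

**Theorem 3.1 (Euclidean ball).** *Under Assumptions 1 and 2, the following hold over $\{\beta:\|\beta\|_2^2\le B\}$.*

*(i) The minimax constant of all estimators is $\tau$, and $z$ attains it.*

*(ii) If $c\in(0,\infty]$, the minimax constant of interpolators is*

$$\tau+\frac{\sigma}{\sqrt c},$$

*and $\mathcal P(z)$ attains it.*

*(iii) If $c=0$, then $\omega_n/r_n\to\infty$ in probability, and*

$$\|\mathcal P(z)-\beta\|_\infty=(1+o_p(1))\,\omega_n=(1+o_p(1))\,\sigma\sqrt{2\log\{p/(k+1)\}/Q_n},\qquad Q_n\sim\chi^2_{k+1}.$$

Part (i) is the benchmark for the other two parts. By part (ii), for every fixed $\gamma>1$ an exact fit achieves the unrestricted optimum, which has no peak at $\gamma=1$. In the critical window, the statistical error and the oracle fitting error add. They do not combine in quadrature, as independent Gaussian errors would.

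The next class limits the number and size of the large coordinates.

**Assumption 3.** Fix $a\in(0,\infty]$ and $\rho\in[0,1]$. Let $s_n\ge1$ satisfy $\log s_n/\log p\to\rho$ and $s_n=o(p/\log p)$. Let $\delta_n\to0$ with $\delta_n(\log p)^{1/4}\to\infty$. The signal lies in

$$\Theta_n=\big\{\beta:\ \|\beta\|_2^2\le B,\ \ \|\beta\|_\infty\le ar_n,\ \ \#\{j:|\beta_j|>\delta_nr_n\}\le s_n\big\}.$$

This is a minimax version of Assumption 3 of [10]. Here the large coordinates may have any magnitude up to $ar_n$.

**Theorem 3.2 (Few large coordinates).** *Under Assumptions 1–3 with $c>0$, the minimax constant of interpolators over $\Theta_n$ is*

$$R(w)=\max\Big\{\min(a,\sqrt\rho\,\tau)+w,\ \ \tfrac12\min\big(a,(1+\sqrt\rho)\tau\big)\Big\}.$$

*The minimax constant of all estimators is $R(0)$.*

The first term comes from typical coordinates, where $z_j$ is near zero. The second comes from the few coordinates where $z_j$ is compatible both with zero and with a large value. It involves half of the familiar exact-recovery threshold $(1+\sqrt\rho)\tau$; compare [3].

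An interpolator can protect these few coordinates and place the residual on the others. Interpolation may therefore remain free inside the window. For $a=\infty$ and $\rho<1$, it is free if and only if

$$c\ \ge\ \frac{4\sigma^2}{(1-\sqrt\rho)^2\tau^2}.$$

For $\rho=0$ and $\gamma>1$ the constant is $\min(a,\tau)/2$. This is at most half the constant of either the null or the method-of-moments estimator.

**Proof technique.** A Gaussian comparison shows that every interpolator errs by nearly $wr_n$ on $p^{1-o(1)}$ coordinates. It may choose these coordinates after seeing the data. We therefore insert a spike of the opposite sign at one of them, and shift the dense part of the signal and the noise so that the data do not change. Insertions at different coordinates give disjoint events. Their total likelihood then bounds the probability of success.

### 3.2 Gaussian Random Effects

**Assumption 4.** The signal $\beta\sim N(0,\sigma_\beta^2I_p/n)$ is independent of $(X,\epsilon)$, with $\sigma_\beta>0$ fixed. We set $\lambda=\sigma^2/\sigma_\beta^2$ and $\tau_0^2=\sigma^2m_\gamma(-\lambda)$.

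Here $\hat\beta_\lambda$ is the posterior mean, and its normalized error tends to $\tau_0$. By Anderson's inequality, this is the optimal constant of all estimators. For $\gamma>1$, the normalized ridgeless error tends to $\sqrt\Psi$, where

$$\Psi=\sigma_\beta^2\Big(1-\frac1\gamma\Big)+\frac{\sigma^2}{\gamma(\gamma-1)}.$$

This is the double descent curve of [10, Theorem A.2]. (The square root appears in the proof there, but not in the statement.)

**Theorem 3.3 (Exact price of interpolation).** *Let Assumptions 1 and 4 hold with $p\ge n$, and put $W_n=T_n\|\hat\beta_0-\hat\beta_\lambda\|_2/\sqrt n$. Every sequence of interpolators satisfies*

$$\|\hat\beta-\beta\|_\infty\ \ge\ \|\hat\beta_\lambda-\beta\|_\infty+(1+o_p(1))W_n,$$

*and $\mathcal P(\hat\beta_\lambda)$ attains equality. If $\gamma>1$, then*

$$\sqrt n\,W_n\xrightarrow{p}\Pi(\gamma):=\sigma\,T\Big(1-\frac1\gamma\Big)\sqrt{\frac1{\gamma-1}-\tilde m_\gamma(-\lambda)}\ >0.$$

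*If $\gamma=1$, then $W_n=(1+o_p(1))\sigma T_n/\sqrt{Q_n}$ with $Q_n\sim\chi^2_{k+1}$.*

Thus the best interpolator still shows a peak as $\gamma\downarrow1$, but only in a term of order $n^{-1/2}$. Under Assumption 2 with $c>0$, the optimal constant of interpolators is $\tau_0+\sigma/\sqrt c$.

The improvement requires a nonlinear rule.

**Proposition 3.4 (Linear interpolators).** *Under Assumptions 1 and 4 with $\gamma>1$, the optimal constant of interpolators of the form $\hat\beta=L(X)y$ is $\sqrt\Psi$.*

**Remark 1 (No loss in squared error).** For $\gamma>1$, the constant $\tau_0$ can be reached without changing the limiting $\ell_2$ error of the ridgeless estimator. The vector $d=\hat\beta_0-\hat\beta_\lambda$ has a uniform direction and bounded norm. Clipping its entries at $\pm(\log p)^{1/4}/\sqrt n$ therefore gives $d+x$ with $\|x\|_2=o_p(1)$. By (A.2) below, some $v\in\ker X$ has $\|v-x\|_\infty=o_p(n^{-1/2})$. The interpolator $\hat\beta_0+v$ is within $o_p(1)$ of $\hat\beta_0$ in $\ell_2$, and within $o_p(r_n)$ of $\hat\beta_\lambda$ in $\ell_\infty$.

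### 3.3 Extension to the under-parameterized regime

For $\gamma<1$ the least squares solution is unique, and its constant is $\sigma/\sqrt{1-\gamma}$ [10]. A polynomially small tolerance in the training error already changes this.

**Theorem 3.5 (Approximate least squares).** *Let Assumptions 1 and 4 hold with $\gamma<1$. Put $\nu^2=\sigma^2/(1-\gamma)-\tau_0^2$ and $\alpha_*=\nu^2/(\nu^2+\tau_0^2)$. For fixed $\alpha>0$, consider the estimators with*

$$n^{-1}\|y-X\hat\beta\|_2^2\le\min_b n^{-1}\|y-Xb\|_2^2+n^{-\alpha}.$$

*Their optimal constant is $\nu\sqrt\alpha+\tau_0\sqrt{1-\alpha}$ if $\alpha<\alpha_*$, and $\sigma/\sqrt{1-\gamma}$ otherwise.*

## 4 Numerical Illustration

The table evaluates the formulas of Section 3.2 at $\sigma=\sigma_\beta=1$. It does not report simulations.

| $\gamma$ | Best linear interpolator, $\sqrt\Psi$ | Best interpolator, $\tau_0$ | Second-order price, $\Pi(\gamma)$ |
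|---|---|---|---|
| $100/99$ | 9.90 | 0.79 | 28.3 |
| $10/9$ | 2.86 | 0.79 | 5.75 |
| $5/4$ | 1.84 | 0.80 | 3.05 |
| $2$ | 1.00 | 0.84 | 0.81 |

On the scale $r_n$, the last column contributes $\Pi(\gamma)/\sqrt{2\log p}$. The first-order limit is therefore approached slowly, and it should not be read as a finite-sample prediction.

## 5 Conclusion

Under isotropic Gaussian design, the first-order sup-norm peak on the over-parameterized side can be removed while still fitting the data exactly. The fit itself has a first-order cost only when $p-n=O(n\log\log n/\log n)$, and we have determined that cost.

We have not treated other designs, adaptation to unknown parameters, or the case $s_n\asymp p/\log p$ of Theorem 3.2 with finite $a$. The second-order price for deterministic signals also remains open.

## A Proof of Theorems 3.1 and 3.2

We freely use concentration on Gaussian space and on the sphere, the Hanson–Wright inequality and Slepian's inequality [17]. We also use the limits of the extreme eigenvalues of Wishart matrices [1]. The lemmas are proved in Appendix D.

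**Lemma 1.** *Let $p\ge n$. Let $d\neq0$ be a random vector in the row space of $X$ such that the law of $(\ker X,d)$ is invariant under orthogonal maps of $\mathbb R^p$. Put $W(d)=T_n\|d\|_2/\sqrt n$. For each $\eta\in(0,1)$ there is $c_1>0$ such that whp:*

*(a) some $h\in d+\ker X$ has $\|h\|_\infty\le(1+\eta)W(d)$;*

*(b) every $h\in d+\ker X$ has*

$$\sum_j\big(|h_j|-(1-\eta)W(d)\big)_+^2\ge c_1(k+1)\|d\|_2^2/n.$$

*If $\gamma=1$, the sum in (b) may be restricted to any deterministic set $J$ with $\log\{|J|/(k+1)\}\sim\log\{p/(k+1)\}$.*

For $\xi\ne0$ independent of $X$, a standard Wishart identity gives $\xi^\top(XX^\top)^{-1}\xi=\|\xi\|_2^2/Q_n$ with $Q_n\sim\chi^2_{k+1}$. Lemma 1 with $d=X^+\epsilon$ therefore yields

$$\omega_n=(1+o_p(1))W(X^+\epsilon)=(1+o_p(1))\frac{\sigma T_n}{\sqrt{Q_n}},\qquad \frac{\omega_n}{r_n}\xrightarrow{p}w. \tag{A.1}$$

The last limit is immediate for $\gamma>1$. For $0<c<\infty$ it follows from $T_n^2\sim2\log\log n$. The remaining cases follow because $x^{-1}\log(p/x)$ decreases on $[1,p]$.

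We also use the theorem of Kashin, Garnaev and Gluskin [9, 6]. There is an absolute constant $C$ such that, as $k\to\infty$, a uniformly random subspace of codimension $k$ in $\mathbb R^p$ satisfies whp

$$\|b\|_2\le C\sqrt{\log(ep/k)/k}\,\|b\|_1\quad\text{for all }b\text{ in the subspace}.$$

Applying this to the row space of $X$ and using duality, we get whp

$$\min_{v\in\ker X}\|v-x\|_\infty\le C\sqrt{\log(ep/k)/k}\,\|x\|_2\quad\text{for all }x\in\mathbb R^p. \tag{A.2}$$

When $c>0$, the factor in front of $\|x\|_2$ is $O(r_n)$.

### A.1 Upper bounds

**Lemma 2.** *Uniformly over $\|\beta\|_2^2\le B$, we have $z_j-\beta_j=t_jZ_j/\sqrt n$, where each $Z_j$ is standard normal, $t_j\ge0$, and $\max_jt_j\le\tau+o_p(1)$.*

For the ball, set $a=\infty$, $\rho=1$ and $S=\emptyset$, so that $R(w)=\tau+w$. For $\Theta_n$, set $S=\{j:|\beta_j|>\delta_nr_n\}$. Fix $\eta\in(0,a)$. Lemma 2, union bounds and Markov's inequality show that whp

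$$\|z-\beta\|_\infty\le(\tau+\eta)r_n,\qquad |z_j-\beta_j|\le(\sqrt\rho\,\tau+\eta)r_n\quad(j\in S),$$

and that $M=S\cup\{j:|z_j-\beta_j|>\eta r_n\}$ has size $o(p/\log p)$.

For the ball, let $I_j$ be the interval with center $z_j$ and half-length $(\tau+\eta)r_n$. For $\Theta_n$, let $I_j/r_n$ be the convex hull of

$$\{x:|x|\le\eta,\ |x-z_j/r_n|\le\tau+\eta\}\ \cup\ \{x:|x|\le a,\ |x-z_j/r_n|\le\sqrt\rho\,\tau+\eta\},$$

with $I_j=\{0\}$ if both sets are empty. The following hold whp.

1. Every $I_j$ contains $\beta_j$.
2. Every $I_j$ has half-length at most $(R(0)+2\eta)r_n$.
3. For $j\notin M$, all points of $I_j$ are within $\{\min(a,\sqrt\rho\,\tau)+4\eta\}r_n$ of $\beta_j$.

For the ball these are immediate. For $\Theta_n$, the first follows from the displayed bounds. The third follows because $|\beta_j|\le\eta r_n$ and $|z_j|\le2\eta r_n$ outside $M$.

The second is clear if either of the two sets is empty. Otherwise suppose by symmetry that $z_j\ge0$, so that $z_j/r_n\le\tau+2\eta$. Then either the second set contains $[-\eta,\eta]$ and is the whole hull, or the hull lies in $[-\eta,\min\{a,(1+\sqrt\rho)\tau+3\eta\}]$. Both cases give the claim.

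The midpoints of the $I_j$ prove the upper bound $R(0)$ for unrestricted estimators. For interpolators, define

$$\hat\beta\in\arg\min_{b:\,Xb=y}\ \max_j\max_{x\in I_j}|b_j-x|.$$

This is a linear program, and for the ball its solution is $\mathcal P(z)$. By property 1, its error is at most its optimal value. It remains to exhibit a good feasible point when $c>0$.

Take $h$ with $Xh=\epsilon$ and $\|h\|_\infty=\omega_n$. Let $x$ vanish outside $M$ and have entries $\operatorname{mid}(I_j)-\beta_j-h_j$ on $M$. These entries are $O_p(r_n)$ uniformly, so $\|x\|_2=o_p(1)$. By (A.2), some $v\in\ker X$ has $\|v-x\|_\infty=o_p(r_n)$.

The point $b=\beta+h+v$ is feasible. Up to $o_p(r_n)$, it equals $\operatorname{mid}(I_j)$ on $M$ and $\beta_j+h_j$ outside $M$. By properties 2 and 3 and (A.1), its objective value is at most $(R(w)+4\eta+o_p(1))r_n$.

For Theorem 3.1(iii), feasibility of $\beta+h$ gives

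$$\omega_n\le\|\mathcal P(z)-\beta\|_\infty\le\omega_n+2\|z-\beta\|_\infty.$$

The claim follows from (A.1) and Lemma 2.

### A.2 Lower bounds

The ball contains a class $\Theta_n$ with $a=\infty$ and $\rho=1$, so it suffices to treat Theorem 3.2. For unrestricted estimators, read $w=0$ below. Any auxiliary randomization is held fixed in the changes of variables.

**The prior.** Fix $J\subset[p]$ of size $m=\lfloor p/\log\log p\rfloor$, and a small $\vartheta>0$. For $i\notin J$, let $\beta_i=\sqrt{B/p}\,U_i$, where the $U_i$ are i.i.d. with density proportional to

$$e^{-V(u)},\qquad V(u)=u^2/2+\vartheta u^4.$$

Integration by parts gives $\mathbb EU_i^2+4\vartheta\,\mathbb EU_i^4=1$, so $\mathbb EU_i^2<1$. Also $\max_i|U_i|=O_p((\log p)^{1/4})$.

On $J$ we will put $\beta_J=\theta$, independent of $(X,U,\epsilon)$. The vector $\theta$ will have whp at most $s_n$ nonzero entries, each of magnitude a fixed multiple of $r_n$ smaller than $ar_n$. Then $\|\theta\|_2=o_p(1)$, and $\beta\in\Theta_n$ whp. It is thus enough to show, for each $0<R'<R(w)$ and a suitable prior of this form, that

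$$\mathbb P(A)\to0,\qquad A=\{\|\hat\beta_J-\theta\|_\infty\le R'r_n\}.$$

**A shift that preserves the data.** We move along a least favorable direction in the sense of Stein [14]. Put $H=\sqrt{B/p}\,X_{J^c}$ and $\bar\Omega=\sigma^2I+HH^\top$. For $j\in J$, let

$$v_j=H^\top\bar\Omega^{-1}x_j,\qquad u_j=\sigma^2\bar\Omega^{-1}x_j.$$

Since $Hv_j+u_j=x_j$, the map

$$(U,\epsilon,\theta_j)\mapsto(U-\Delta v_j,\ \epsilon-\Delta u_j,\ \theta_j+\Delta) \tag{A.3}$$

leaves $(X,y)$ unchanged. Given $X$, it is a translation. Let $q$ be the joint density of $(U,\epsilon)$, and put

$$\Lambda_j(\Delta)=q(U-\Delta v_j,\epsilon-\Delta u_j)/q(U,\epsilon).$$

**Lemma 3.** *There are a constant $\tilde\tau\in[\tau/\sqrt{1+12\vartheta},\tau]$ and i.i.d. standard normal variables $(N_j)_{j\in J}$, independent of $\theta$, such that for each fixed $t\in\mathbb R$,*

$$\max_{j\in J}\Big|\log\Lambda_j(t\tilde\tau r_n)-t\sqrt{2\log p}\,N_j+t^2\log p\Big|=o_p(\log p).$$

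From now on $\Delta=t\tilde\tau r_n$, with $t>0$ and $t\tilde\tau<a$. Since $\tilde\tau\to\tau$ as $\vartheta\downarrow0$, it suffices to prove the bounds with $\tilde\tau$ in place of $\tau$.

**Step I: a switching inequality for $\rho>0$.** Let the $\theta_j$ be i.i.d., equal to each of $\pm\Delta$ with probability $\pi=s_n/(4m)=p^{\rho-1+o(1)}$, and zero otherwise. Whp at most $s_n$ of them are nonzero.

Let $A_j$ be the event that $j$ is the only index in $J$ whose error exceeds $R'r_n$. Consider a configuration in $A$ with $\theta_j=0$, and a sign $\iota$ such that $|\hat\beta_j-\iota\Delta|>R'r_n$. The shift (A.3) by $\iota\Delta$ changes neither $\hat\beta$ nor the other entries of $\theta$. It therefore sends the configuration into $A_j\cap\{\theta_j=\iota\Delta\}$, and it multiplies the density by $\Lambda_j(\iota\Delta)\pi/(1-2\pi)$.

These target events are disjoint over $(j,\iota)$. Changing variables and summing gives

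$$1\ge\mathbb E[\mathbf 1_AL_n],\qquad L_n=\pi\sum_{j\in J:\,\theta_j=0}\ \sum_{\iota=\pm1}\Lambda_j(\iota\Delta)\,\mathbf 1\{|\hat\beta_j-\iota\Delta|>R'r_n\}.$$

Hence $\mathbb P(A)\to0$ whenever $L_n$ exceeds a fixed positive power of $p$ on $A$, outside an event of vanishing probability.

**Step II: the first term of $R(w)$.** For $\rho=0$ this term is $w$, and (A.1) proves the bound. Let $\rho>0$. Take $t<\sqrt\rho$ and $R'<t\tilde\tau+w$. Choose $\eta>0$ so small that

$$R'<t\tilde\tau+(1-2\eta)w,\qquad t^2+2t\eta<\rho.$$

We claim that on $A$, outside an event of vanishing probability, at least $c_2p/\log p$ indices $j\in J$ have

$$\theta_j=0\quad\text{and}\quad|\hat\beta_j|\ge(1-2\eta)wr_n,$$

for some constant $c_2>0$. This is trivial if $w=0$.

If $w>0$, then $\gamma=1$ and $\log(m/k)\sim\log(p/k)\sim\log\log n$. The error $h=\hat\beta-\beta$ lies in $X^+\epsilon+\ker X$. Lemma 1(b) on $J$ and (A.1) give whp

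$$\sum_{j\in J}\big(|h_j|-(1-2\eta)wr_n\big)_+^2\ge c_1\sigma^2/2.$$

On $A$ each summand is at most $(R'r_n)^2$, so at least a constant times $p/\log p$ summands are positive. Only $o(p/\log p)$ indices have $\theta_j\neq0$. This proves the claim.

Whp at most $p^{1-\eta^2/2}$ indices have $|N_j|>\eta\sqrt{2\log p}$, and we discard them. For each remaining index in the claim, take $\iota$ with $\iota\hat\beta_j\le0$. Then $|\hat\beta_j-\iota\Delta|=|\hat\beta_j|+\Delta>R'r_n$. Lemma 3 gives

$$L_n\ge p^{\rho-t^2-2t\eta-o_p(1)},$$

and Step I applies.

**Step III: the second term for $\rho>0$.** Take $t<1+\sqrt\rho$ and $R'<t\tilde\tau/2$. On $A$, every $j$ with $\theta_j=0$ has $|\hat\beta_j-\Delta|>R'r_n$.

Choose $x\in(0,1)$ with $|t-x|<\sqrt\rho$. The number of indices with $\theta_j=0$ and $N_j\ge x\sqrt{2\log p}$ is binomial with mean $p^{1-x^2+o(1)}$. Thus on $A$,

$$L_n\ge p^{(\rho-1)+(1-x^2)+(2tx-t^2)-o_p(1)}=p^{\rho-(t-x)^2-o_p(1)},$$

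and Step I applies again.

**Step IV: the second term for $\rho=0$.** Take $t<1$ and $R'<t\tilde\tau/2$. Let $\theta$ have a single entry $\Delta$ at a uniform position in $J$. Write $\theta^{(j)}$ and $\mathbb P_j$ for the vector and the law when this position is $j$, and $\mathbb P_0$ for the law when $\theta=0$.

The events $A_j'=\{\|\hat\beta_J-\theta^{(j)}\|_\infty\le R'r_n\}$ are disjoint. By (A.3),

$$\mathbb P_0(A_j')=\mathbb E_j[\mathbf 1_{A_j'}\Lambda_j(-\Delta)].$$

Fix $0<\eta<1-t^2$. By Lemma 3, $\Lambda_j(-\Delta)\ge p^{-t^2-\eta}$ with probability $1-o(1)$, uniformly in $j$. Therefore

$$\mathbb P(A)=\frac1m\sum_{j\in J}\mathbb P_j(A_j')\le o(1)+\frac{p^{t^2+\eta}}m\to0.$$

This completes both proofs. $\square$

## B Proof of Theorem 3.3 and Proposition 3.4

Given the data, $e=\beta-\hat\beta_\lambda$ is $N(0,\Gamma)$, where $\Gamma=(\sigma^2/n)(\hat\Sigma+\lambda I)^{-1}$. Put $\hat\tau^2=(n/p)\operatorname{tr}\Gamma$, so that $\hat\tau\to\tau_0$ in probability.

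**Lemma 4.** *Let Assumptions 1 and 4 hold. Let a set $M\subset[p]$ and signs $\iota_j$ be chosen from the data, possibly with independent randomization, and suppose $|M|\to\infty$ in probability. Then both $\max_{j\in M}\iota_je_j$ and $\max_{j\in M}|e_j|$ equal*

$$\hat\tau\sqrt{2\log|M|/n}+o_p(n^{-1/2}).$$

### B.1 Proof of Theorem 3.3

Let $d=\hat\beta_0-\hat\beta_\lambda$ and $\tilde\Sigma=XX^\top/n$. We may write $y=\sigma_\beta(\tilde\Sigma+\lambda I)^{1/2}\xi$, where $\xi$ is standard normal and independent of $X$. Since $d=n^{-1}X^\top\{\tilde\Sigma^{-1}-(\tilde\Sigma+\lambda I)^{-1}\}y$,

$$\|d\|_2^2=\frac{\sigma^2}n\,\xi^\top\{\tilde\Sigma^{-1}-(\tilde\Sigma+\lambda I)^{-1}\}\xi=\sigma^2\Big\{\frac{\|\xi\|_2^2}{Q_n}-\tilde m_\gamma(-\lambda)+o_p(1)\Big\}. \tag{B.1}$$

This gives both formulas for $W_n$. For $\gamma>1$ the limit is positive, because $\tilde m_\gamma(-\lambda)<\tilde m_\gamma(0)=1/(\gamma-1)$. In all cases $\|d\|_2$ is bounded away from zero whp, and $n^{-1/2}=O_p(W_n)$.

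For orthogonal $O$, replacing $(X,\beta)$ by $(XO^\top,O\beta)$ preserves the law, fixes $y$ and sends $d$ to $Od$. Thus Lemma 1 applies to $d$, with $W(d)=W_n$. The interpolators are exactly the vectors $\hat\beta_\lambda+h$ with $h\in d+\ker X$, and their error is $h-e$. Lemma 1(a) and the triangle inequality prove the upper bound for $\mathcal P(\hat\beta_\lambda)$.

For the lower bound, fix $\eta\in(0,1)$. By passing to subsequences, we may treat two ranges of $k$ separately.

If $k\le n/\log^2n$, then $W_n/r_n\to\infty$ in probability, while $\|e\|_\infty=O_p(r_n)$. Lemma 1(b) gives $\|h\|_\infty\ge(1-\eta)W_n$ whp, and the triangle inequality suffices.

Now let $k>n/\log^2n$. On the event $\|h\|_\infty>W_n+3\tau_0r_n$ the triangle inequality again suffices, and we set $M=[p]$. Otherwise set $M=\{j:|h_j|>(1-\eta)W_n\}$. Lemma 1(b) then gives whp

$$|M|\ge\frac{c_1(k+1)\|d\|_2^2}{n(W_n+3\tau_0r_n)^2}\ge\frac{c_3k}{\log p}\ge\frac p{\log^4p}$$

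for a constant $c_3>0$. Hence $\sqrt{2\log|M|}=\sqrt{2\log p}+o_p(1)$. Apply Lemma 4 to $M$ with $\iota_j=-\operatorname{sign}(h_j)$, and also to $[p]$. We obtain

$$\|h-e\|_\infty\ge(1-\eta)W_n+\max_{j\in M}\iota_je_j=(1-\eta)W_n+\|e\|_\infty+o_p(n^{-1/2}).$$

Since $\eta$ is arbitrary, the theorem follows. $\square$

### B.2 Proof of Proposition 3.4

The ridgeless estimator attains $\sqrt\Psi$ [10]. For the lower bound, condition on $X$. The error of a linear interpolator is

$$(D+K)\xi-\Gamma^{1/2}\xi',$$

where $\xi,\xi'$ are independent standard normal vectors, $D\xi=d$, and the range of $K$ lies in $\ker X$. The ranges of $D$ and $K$ are orthogonal. By (B.1) and the identity $\gamma m_\gamma(-\lambda)=\tilde m_\gamma(-\lambda)+(\gamma-1)/\lambda$,

$$\|D\|_F^2+\operatorname{tr}\Gamma\xrightarrow{p}\gamma\Psi,\qquad \|D\|_{\rm op}^2+\|\Gamma\|_{\rm op}=O_p(1/n).$$

Put $\ell=\lfloor p/\log p\rfloor$. Any $\ell$ coordinates of the error are determined by $\ell$ linear functionals of $\xi$ and $\ell$ of $\xi'$. Conditioning on all of these leaves total variance at least

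$$\|D\|_F^2+\operatorname{tr}\Gamma-\ell(\|D\|_{\rm op}^2+\|\Gamma\|_{\rm op})=\gamma\Psi-o_p(1).$$

We can therefore choose $\ell$ coordinates in turn, each with variance at least $(\Psi-o_p(1))/n$ given the earlier ones. A normal law of given variance puts the most mass on a symmetric interval when it is centered. Thus, for $\eta\in(0,1)$,

$$\mathbb P\big(\|\hat\beta-\beta\|_\infty\le(1-\eta)\sqrt\Psi\,r_n\mid X\big)\le\big(1-p^{-(1-\eta)^2+o_p(1)}\big)^\ell\xrightarrow{p}0.\qquad\square$$

## C Proof of Theorem 3.5

Let $d=\hat\beta_0-\hat\beta_\lambda$. Given $X$, the vectors $d$ and $e$ are independent, and $d-e=X^+\epsilon$. So $d$ is conditionally $N(0,\sigma^2\hat\Sigma^{-1}/n-\Gamma)$, and $\|d\|_2^2\to\gamma\nu^2$ in probability. Its direction is uniform, so we may write $d=(\nu+o_p(1))g/\sqrt n$ with $g$ standard normal.

For $u\in[0,1)$, the set $M_u=\{j:|d_j|\ge\nu ur_n\}$ therefore has size $p^{1-u^2+o_p(1)}$. Put $F(u)=\nu u+\tau_0\sqrt{1-u^2}$. This function increases up to $u=\sqrt{\alpha_*}$, where it equals $\sigma/\sqrt{1-\gamma}$.

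The constraint reads $(\hat\beta-\hat\beta_0)^\top\hat\Sigma(\hat\beta-\hat\beta_0)\le n^{-\alpha}$. Whp the spectrum of $\hat\Sigma$ is bounded away from zero and infinity.

*Lower bound.* Fix $0<u<\sqrt{\min(\alpha,\alpha_*)}$ and $\eta>0$. Only $O_p(n^{1-\alpha})$ coordinates of $\hat\beta-\hat\beta_0$ exceed $\eta r_n$ in magnitude. Remove them from $M_u$, and apply Lemma 4 with $\iota_j=-\operatorname{sign}(d_j)$. The error is at least $(F(u)-\eta-o_p(1))r_n$.

*Upper bound.* If $\alpha\ge\alpha_*$, use $\hat\beta_0$. Otherwise fix $u\in(\sqrt\alpha,\sqrt{\alpha_*})$, and add to $\hat\beta_\lambda$ the vector $d$ clipped at $\pm\nu ur_n$. The squared distance from $\hat\beta_0$ is at most $p^{-u^2+o_p(1)}$, so the constraint holds whp. If it fails, output $\hat\beta_0$.

Partition the coordinates according to the largest multiple $u'\le u$ of $\eta$ for which $j\in M_{u'}$. On each part, the clipped entries are at most $\nu(u'+\eta)r_n$ in magnitude. Lemma 4 on $M_{u'}$ bounds the error there by $(F(u')+\nu\eta+o_p(1))r_n$. Let $\eta\downarrow0$ and $u\downarrow\sqrt\alpha$. $\square$

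## D Proof of Auxiliary Lemmas

### D.1 Proof of Lemma 1

This is a capacity calculation of Gardner's type [5]. We use the Gaussian comparison method of [15, 16], which was applied to minimum $\ell_1$-norm interpolation in [18].

Let $g\in\mathbb R^p$ and $G\in\mathbb R^{p\times k}$ be independent and standard Gaussian. Let $P$ project onto the orthogonal complement of the range of $G$. The orthogonal group acts transitively on pairs consisting of a $k$-dimensional subspace and a unit vector orthogonal to it. Hence $(\ker X,d/\|d\|_2)$ has the law of $(\operatorname{range}G,Pg/\|Pg\|_2)$. Moreover, $\|Pg\|_2^2\sim\chi_n^2$.

Put $D_t(x)=\{\sum_j(|x_j|-t)_+^2\}^{1/2}$. It suffices to prove that, for each $\eta\in(0,1)$, whp

$$\min_vD_{(1+\eta)T_n}(g+Gv)=0,\qquad \inf_vD_{(1-\eta)T_n}(g+Gv)\ge c_4\sqrt{k+1} \tag{D.1}$$

for some $c_4>0$. The assertion about $J$ follows by applying (D.1) to the rows in $J$.

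We use the convex Gaussian min-max theorem [16, Theorem II.1 and (21)]. Let $v$ and $b$ range over compact convex sets, and let $F(v,b)$ be continuous and convex-concave. With $g',g''$ independent standard normal vectors, put

$$\Phi_1=\min_v\max_b\{b^\top Gv+F\},\qquad \Phi_2=\min_v\max_b\{\|v\|_2\,b^\top g'+\|b\|_2\,v^\top g''+F\}.$$

Then $\mathbb P(\Phi_1<x)\le2\mathbb P(\Phi_2\le x)$ and $\mathbb P(\Phi_1>x)\le2\mathbb P(\Phi_2\ge x)$ for all real $x$.

We have $D_t(x)=\max_{\|b\|_2\le1}(b^\top x-t\|b\|_1)$, and a unit vector attains the maximum whenever it is positive. Apply the theorem conditionally on $g$, with $F=b^\top g-t\|b\|_1$, $\|b\|_2\le1$ and $\|v\|_2\le\varrho_0$. Put

$$f_t(\varrho)=D_t(g+\varrho g')-\varrho\|g''\|_2.$$

Then $\Phi_2\le\min_{0\le\varrho\le\varrho_0}f_t(\varrho)_+$, with equality when $f_t>0$ on $[0,\varrho_0]$.

Consequently, the first claim in (D.1) follows if $f_t(\varrho)<0$ whp at one fixed $\varrho$; let $x\downarrow0$ in the comparison. The second follows if $\inf_{\varrho\ge0}f_t(\varrho)\ge2c_4\sqrt{k+1}$ whp; let $\varrho_0\uparrow\infty$. For $k=0$ no comparison is needed, since $f_t(0)=D_t(g)$.

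Define

$$\psi(u)=\mathbb E(|Z|-u)_+^2=(1+u^2)\mathbb P(|Z|>u)-2u\phi(u).$$

The function $D_u$ is 1-Lipschitz, and $\mathbb ED_u(g)^2=p\psi(u)$. Gaussian concentration and a grid of mesh $1/p$ give whp

$$\big|D_u(g\cos\varphi+g'\sin\varphi)-\sqrt{p\psi(u)}\big|\le C\sqrt{\log p}$$

for all $\varphi$ and all $u\in[0,3\sqrt{\log p}]$. The grid suffices because both terms are $O(\sqrt p)$-Lipschitz in $(\varphi,u)$ whp. Writing $\mu=\sqrt{1+\varrho^2}$, we obtain whp, uniformly in $\varrho\ge0$ and $t\le3\sqrt{\log p}$,

$$f_t(\varrho)/\mu=\sqrt{p\psi(t/\mu)}-\sqrt{k(1-\mu^{-2})}+O(\sqrt{\log p}). \tag{D.2}$$

*Case $k/p\to\kappa>0$.* The derivative of $(\kappa-\psi(u))/u^2$ is $2\{\mathbb P(|Z|>u)-\kappa\}/u^3$. This function is therefore maximized at $u_\kappa$, with value $\kappa/T(\kappa)^2>0$.

If $t>T(\kappa)$, then $\psi(u_\kappa)<\kappa(1-u_\kappa^2/t^2)$. So (D.2) is negative at $\mu=t/u_\kappa>1$.

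If $t<T(\kappa)$, then $\psi(u)>\kappa(1-u^2/t^2)$ on all of $[0,t]$. By compactness, (D.2) is at least a positive constant times $\sqrt p$, uniformly in $\varrho$.

*Case $k/p\to0$.* Put $L=p/(k+1)$, and recall that $\log\psi(u)\sim-u^2/2$ as $u\to\infty$. For $t=(1-\eta)T_n$ and large $n$,

$$p\psi(t/\mu)\ge p\psi(t)\ge(k+1)L^\eta\gg k+\log p.$$

This proves the second claim in (D.1).

For $t=(1+\eta)T_n$, take $\mu=1+\eta/2$. Then $p\psi(t/\mu)=o(k+1)$, so (D.2) is negative if $k\ge\log^2p$. If $k<\log^2p$, then $T_n\sim\sqrt{2\log p}$, and $v=0$ proves the first claim directly. $\square$

### D.2 Proof of Lemma 2

Put $\Omega_j=\Omega-(B/p)x_jx_j^\top$ and $y^{(j)}=y-x_j\beta_j$. This pair is independent of $x_j$. By the Sherman–Morrison formula, $\Omega^{-1}x_j$ is a multiple of $\Omega_j^{-1}x_j$. The representation therefore holds with

$$Z_j=\frac{x_j^\top\Omega_j^{-1}y^{(j)}}{\|\Omega_j^{-1}y^{(j)}\|_2},\qquad t_j=\frac{\sqrt n\,\|\Omega_j^{-1}y^{(j)}\|_2}{x_j^\top\Omega_j^{-1}x_j}.$$

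Interlacing gives $|\operatorname{tr}\Omega_j^{-1}-\operatorname{tr}\Omega^{-1}|\le\sigma^{-2}$. By the Hanson–Wright inequality, the denominator of $t_j$ is $n(\tau^{-2}+o_p(1))$ uniformly in $j$.

The law of $(\Omega_j,y^{(j)})$ depends on $\beta_{-j}$ only through its norm. We may thus replace $\beta_{-j}$ by $\|\beta_{-j}\|_2\,g/\|g\|_2$, with $g$ an independent standard normal vector. Since $\sqrt{B/p}\,\|\Omega_j^{-1}X_{-j}\|_{\rm op}\le1/(2\sigma)$, replacing $\|g\|_2$ by $\sqrt p$ changes $\|\Omega_j^{-1}y^{(j)}\|_2$ by at most $|\|g\|_2-\sqrt p|/(2\sigma)$.

After this replacement, $\Omega_j^{-1}y^{(j)}$ is centered Gaussian given $X_{-j}$, with covariance at most $\Omega_j^{-1}\preceq\sigma^{-2}I$. Hence, for each $\eta>0$, the original variables satisfy

$$\|\Omega_j^{-1}y^{(j)}\|_2\le(\operatorname{tr}\Omega_j^{-1})^{1/2}+\eta\sqrt n$$

except with probability exponentially small in $n$, uniformly in $j$ and $\beta$. A union bound completes the proof. $\square$

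### D.3 Proof of Lemma 3

Since $V$ is a quartic polynomial, Taylor's formula gives

$$\log\Lambda_j(\Delta)=\Delta x_j^\top\zeta-\tfrac12\Delta^2x_j^\top\Xi x_j+\vartheta\sum_i\{4U_i(\Delta v_{ji})^3-(\Delta v_{ji})^4\},$$

where, with $V'$ and $V''$ applied entrywise,

$$\zeta=\bar\Omega^{-1}\{HV'(U)+\epsilon\},\qquad \Xi=\bar\Omega^{-1}\{H\operatorname{diag}(V''(U))H^\top+\sigma^2I\}\bar\Omega^{-1}.$$

We have $\|\bar\Omega^{-1}H\|_{\rm op}\le1/(2\sigma)$. Given $H$, each $v_{ji}$ is therefore centered Gaussian with bounded variance, and $\max_{i,j}|\Delta v_{ji}|=O_p(\log p/\sqrt n)$. The last sum is thus $o_p(1)$, uniformly in $j$.

Integration by parts gives $\mathbb EV'(U_i)=0$ and

$$\mathcal I:=\mathbb EV'(U_i)^2=\mathbb EV''(U_i)\in[1,1+12\vartheta].$$

Given $H$, both $\|\zeta\|_2^2$ and $\operatorname{tr}\Xi$ have mean $\operatorname{tr}\{\bar\Omega^{-2}(\mathcal I HH^\top+\sigma^2I)\}$. This lies between $\operatorname{tr}\bar\Omega^{-1}$ and $\mathcal I\operatorname{tr}\bar\Omega^{-1}$. Since $|J|=o(p)$, the Marchenko–Pastur theorem shows that the mean divided by $n$ converges to a constant $\tilde\tau^{-2}\in[\tau^{-2},\mathcal I\tau^{-2}]$.

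Both conditional variances are $O(n)$. Indeed, $\|\zeta\|_2^2$ is a quadratic form of bounded operator norm in independent centered variables with bounded fourth moments. The trace of $\Xi$ is an affine function of the independent variables $V''(U_i)$, with bounded coefficients.

The columns $(x_j)_{j\in J}$ are independent of $(\zeta,\Xi)$, and $\|\Xi\|_{\rm op}=O_p(\sqrt{\log p})$. By the Hanson–Wright inequality, $x_j^\top\Xi x_j=n(\tilde\tau^{-2}+o_p(1))$ uniformly in $j$. The variables $N_j=x_j^\top\zeta/\|\zeta\|_2$ are i.i.d. standard normal and do not involve $\theta$. Substituting $\Delta=t\tilde\tau r_n$ and using $\max_j|N_j|=O_p(\sqrt{\log p})$ proves the lemma. $\square$

### D.4 Proof of Lemma 4

The law of $n\Gamma$ is invariant under orthogonal conjugation, and $\|n\Gamma\|_{\rm op}\le\sigma_\beta^2$. Condition on its eigenvalues. Apply concentration on the sphere to its quadratic form at the coordinate vectors and at their normalized pairwise sums. This gives whp

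$$\max_{i,j}\big|n\Gamma_{ij}-\hat\tau^2\mathbf 1\{i=j\}\big|\le C\sqrt{\log p/p}.$$

Now condition on the data and the randomization. The upper bounds follow from a union bound over $M$.

For the lower bounds, the correlations of the variables $\iota_je_j$ are at most $\varepsilon_n=O(\sqrt{\log p/p})$. By Slepian's inequality, the maximum of their standardized versions stochastically dominates

$$\sqrt{1-\varepsilon_n}\,\max_{j\in M}Z_j+\sqrt{\varepsilon_n}\,Z_0=\sqrt{2\log|M|}+o_p(1),$$

where the $Z_j$ here are independent standard normal variables. The variation among the variances contributes only $O_p(\varepsilon_n\sqrt{\log p})=o_p(1)$ on this scale. $\square$
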